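# The Limit Distribution of the Age of Information on Long Window-Controlled Paths with Overtaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The age of information (AoI) measures how stale the newest status update at a receiver is. When messages can overtake one another and the sender is window controlled, its distribution is known for one link, and the multi-stage case was left open. We determine the limit distribution of the stationary age on a path of $L\to\infty$ links. We assume independent exponential delays of common rate $\mu$, relays that replace overtaken messages by copies of their freshest update, and a window and a feedback delay that scale linearly in $L$. The feedback delay may be zero. The source is either saturated or a light-tailed renewal process whose rate $\lambda$ differs from the limiting window-limited throughput $\lambda_c$. At throughput $\theta$, the age is $L/\sqrt{\mu^2+4\mu\theta}$ plus a fluctuation of order $L^{2/3}$. After explicit rescaling, this fluctuation converges to the maximizer of a parabolic Airy process plus a Brownian motion. Below $\lambda_c$ the Brownian coefficient reflects the variability of the source. Above $\lambda_c$ it is the same for all these sources.

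## I. Introduction

A controller that acts on sensor data needs that data to be recent. The AoI quantifies this requirement [2], and dimensioning a network for it requires the distribution of the age.

Overtaking makes this distribution hard to obtain, because one delivery can render several messages in transit obsolete. Rizk and Le Boudec [1] computed it for a single link with exponential delays, a Poisson source, a finite window and instantaneous feedback. They observed that such a link is a queue with batch service, and they left multi-stage networks as an open problem.

We solve this problem asymptotically for a series of $L$ identical batch queues of this kind under one end-to-end window. The **key differences** from [1] are: (i) overtaking occurs on every link; (ii) acknowledgements may be delayed; (iii) the source need not be Poisson; (iv) we do not use the stationary distribution of the closed network, for which we know no formula when $\lambda<\infty$.

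Under the assumptions of Sect. II, our contributions are the following:

- We identify the timestamp at the receiver as the starting point of an optimal path in a last-passage percolation model.
- We determine the fluctuations of the flow admitted by the window for $\lambda\ne\lambda_c$. Above $\lambda_c$, the feedback loop erases the statistics of the source on the relevant scale.
- We derive the limit distribution of the age, with all constants, for $\lambda\ne\lambda_c$.

## II. Problem Statement and System Model

Node $0$ is the sender, nodes $1,\dots,L-1$ are relays, and node $L$ is the receiver. Link $j$ joins node $j-1$ to node $j$. Every transmission takes an independent exponential time of rate $\mu$. Each message carries a sequence number and a timestamp.

Let $N_0(t)$ be the highest number issued by time $t$, and $N_j(t)$ the highest number received at node $j$. A message that does not increase $N_j$ is discarded.

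**Relays.** When $N_j$ rises from $m$ to $m'$, relay $j$ immediately sends messages numbered $m+1,\dots,m'$, all carrying the timestamp it has just received. Thus every number is sent exactly once on every link, and a batch that leaves one queue enters the next.

**Sender.** The window is $K$ (called $I_{\max}$ in [1]), and cumulative acknowledgements take a constant time $d\ge0$. The unused part of the window is
$$Q(t)=K+N_L(t-d)-N_0(t).$$
Generation epochs form a stationary renewal process $P$ of rate $\lambda$, independent of the delays. Its inter-epoch time is positive, has a finite exponential moment, and has coefficient of variation $\chi$. An epoch $t$ produces a message with timestamp $t$ if $Q(t^-)>0$ and is lost otherwise. We write $\lambda=\infty$ for the saturated sender, which issues fresh messages so as to keep $Q\equiv0$.

The state in which link 1 holds all $K$ outstanding messages is regenerative (observed at generation epochs if $\lambda<\infty$). Hence there is a unique stationary regime. We study the stationary age $X$, which is the current time minus the timestamp held by node $L$.

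For $L=1$, $d=0$ and Poisson $P$, this is the system of [1]. Constant forward propagation delays can be included by adding their sum to both $d$ and $X$.

Define $\rho_K>0$ and the window-limited throughput $\theta_K$ by
$$K=\rho_KL+\theta_Kd,\qquad \theta_K=\mu\rho_K(1+\rho_K).\tag{1}$$

**Theorem II.1.** *Fix $\mu$ and the source. Let $L\to\infty$ with $K/L\to\kappa\in(0,\infty)$ and $d/L\to\delta\in[0,\infty)$, and put $\lambda_c=\lim\theta_K$. If $\lambda\in(0,\infty]$ and $\lambda\neq\lambda_c$, then*
$$\frac{\mu X-L/v}{2(\theta/\mu)^{1/3}v^{-5/3}L^{2/3}}\ \Longrightarrow\ U_\sigma:=\operatorname*{argmax}_{u\in\mathbb R}\{\mathcal A(u)-u^2+\sigma B(u)\},\tag{2}$$
*where*

- *$\theta=\min(\lambda,\theta_K)$ and $v=\sqrt{1+4\theta/\mu}$;*
- *$\mathcal A$ is the Airy$_2$ process and $B$ is an independent standard two-sided Brownian motion;*
- *$\sigma^2=2\chi^2/v$ if $\lambda<\lambda_c$, and $\sigma^2=2$ if $\lambda>\lambda_c$.*

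Sects. III–V and the appendix prove this theorem, with time scaled so that $\mu=1$.

We write $f(s,t]=f(t)-f(s)$. The positive constants $c,C$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(L^{-D})$ for every $D$. By a union bound, our w.o.p. estimates hold simultaneously for all times $t$ of polynomial size in $L$, and we use them in that form.

## III. A Last-Passage Approach to the AoI

### A. The Underlying Queueing Model

Link $j$ holds $Z_j=N_{j-1}-N_j$ informative messages. The counter $N_j$ jumps to each integer in $(N_j,N_{j-1}]$ at rate 1. An *open tandem* is a series of such links whose input $N_0$ is independent of the delays.

With any $\rho>0$ we associate
$$\theta=\rho(1+\rho),\qquad v=1+2\rho,\qquad a=\rho/(1+\rho).$$
Throughout, $\rho$ stays in a compact subset of $(0,\infty)$. Let $S^\rho$ be the compound Poisson process with jumps of size $i\ge1$ at rate $a^i$. Its total jump rate is $\rho$, its mean rate is $\theta$, and its variance rate is $\theta v$.

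**Lemma III.1.** *In a stationary open tandem with input $S^\rho$, the output of each link is distributed as $S^\rho$. At a fixed time the $Z_j$ are independent, with $\mathbb P(Z_j=n)=(1-a)a^n$.*

*Proof.* The chain $Z_1$ moves from $n$ to $n+i$ at rate $a^i$ and back at rate 1, so it is reversible with the stated law. Time reversal exchanges arrivals and departures. Hence the departures form a copy of $S^\rho$, and those before $t$ are independent of $Z_1(t)$. Induction over the links finishes the proof, as for M/M/1 queues in series [7]. ∎

For $S=S^\rho$ and for $S=P$, Bernstein's inequality gives, w.o.p. and for all $s<t$,
$$|S(s,t]-\mathbb ES(s,t]|\le L^{0.001}+(t-s)^{0.51}.\tag{3}$$

### B. Two Variational Representations

We use two constructions of the same dynamics. The first tracks timestamps. The second is suited to iterating the feedback loop.

**Clocks attached to numbers.** Let $\Pi\subset\mathbb Z\times\mathbb R$ consist of independent unit-rate Poisson processes, one for each sequence number. At $(m,t)\in\Pi$, if $N_j(t^-)<m\le N_{j-1}(t^-)$, set $N_j(t)=m$. At most one $j$ qualifies, so the rates are correct.

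For a fixed time $s$, the points of $\Pi$ after $s$ form a Poisson process independent of the past. This remains true if the numbers are shifted by an amount known at time $s$.

Let $G(m,s;m',t)$ be the largest $n$ for which there are points $(m_i,t_i)\in\Pi$ with
$$m\ge m_1\ge\dots\ge m_n\ge m',\qquad s<t_1<\dots<t_n\le t.$$
For $s<0$, put $Y(m,s)=\max\{m':G(m,s;m',0)\ge L\}$. This is nondecreasing in $m$ and nonincreasing in $s$.

**Lemma III.2.** *With or without feedback,*
$$N_L(0)=\max_{s<0}Y(N_0(s),s).\tag{4}$$
*The timestamp held by the receiver at time $0$ is a maximizer.*

*Proof.* Consider a chain of $L$ points after time $s$ with $m_1\le N_0(s)$. Induction gives $N_j(t_j)\ge m_j$, so $N_L(0)\ge Y(N_0(s),s)$.

Conversely, let $t_L$ be the last jump time of $N_L$ up to $0$, and let $m_L=N_L(0)$. Recursively, let $t_{j-1}$ be the first time at which $N_{j-1}\ge m_j$, and let $m_{j-1}=N_{j-1}(t_{j-1})$. The points $(m_j,t_j)$, $1\le j\le L$, form a chain in $\Pi$ after time $t_0$, with $m_1\le N_0(t_0)$. So $t_0$ is a maximizer.

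For $j\ge2$, message $m_j$ on link $j$ inherited the timestamp of message $m_{j-1}$ on link $j-1$. Message $m_1$ on link 1 has timestamp $t_0$. ∎

**Clocks attached to ranks.** Give each link $j$ and each $k\ge0$ an independent unit-rate Poisson clock. When it rings, replace $N_j$ by $\max(N_j,N_{j-1}-k)$. The rates are again correct.

A *path* from $s$ to $t$ consists of rings $s<t_1<\dots<t_n\le t$ of clocks $(1,k_1),\dots,(n,k_n)$. Its cost is $\sum_jk_j$. Let $W_n(s,t)$ be the least cost, with $W_n=\infty$ if $s\ge t$.

**Lemma III.3.** *With or without feedback,*
$$N_n(t)=\max_s\{N_0(s)-W_n(s,t)\}.\tag{5}$$
*For $s\le s'<t\le t'$,*
$$W_n(s,t)+W_n(s',t')\le W_n(s,t')+W_n(s',t).\tag{6}$$
*Moreover, $W_n(s,t)$ has the law of $\min\{k:G(k,s;0,t)\ge n\}$.*

*Proof.* Induction along a path gives "$\ge$" in (5). Tracing the last jumps of $N_n,\dots,N_1$ backwards gives a path that attains equality.

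For (6), take optimal paths for the two terms on the right. Choosing the earlier ring on each link gives a path from $s$ to $t$. Choosing the later ring gives a path from $s'$ to $t'$. The total cost is unchanged.

Finally, start both constructions at time $s$ with $N_0\equiv k$ and $N_1=\dots=N_n=-1$. The event $\{N_n(t)\ge0\}$ equals $\{G(k,s;0,t)\ge n\}$ in the first construction and $\{W_n(s,t)\le k\}$ in the second. ∎

### C. Passage Time Estimates

We use two known results on $G$.

First, $\mathbb P(G(k,0;0,x)\le n)$ is the probability that the smallest eigenvalue of $HH^*$ exceeds $x$, where $H$ is a $(k+1)\times(k+1+n)$ standard complex Gaussian matrix [8, Thm. 3]. Let $k/n$ lie in a compact subset of $(0,\infty)$. For all $\eta,D>0$, this eigenvalue is within $n^{1/3+\eta}$ of $(\sqrt{k+n}-\sqrt k)^2$ with probability $1-O(n^{-D})$ [9, Thm. 2.10]. Solving for $n$, we get w.o.p.
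$$|G(k,0;0,x)-x-2\sqrt{kx}|\le x^{0.335}\qquad(k\asymp x\ge\sqrt L).\tag{7}$$

Second, define
$$\bar G(m,s;m',t)=\rho\,G(m,s;m',t)-(m-m')-\theta(t-s)$$
and $h_k=((1+\rho)^2k)^{1/3}$. As $k\to\infty$, with $\rho$ allowed to vary,
$$h_k^{-1}\,\bar G\big(k,0;\,0,\rho^{-2}(k+2u\sqrt{kh_k})\big)\Longrightarrow\mathcal A(u)-u^2\tag{8}$$
uniformly on compact sets of $u$. This is the Poisson lines case of [10, Cor. 1.4]. The constants are tabulated in [11, Sect. 1.4]. By symmetry, (8) also holds when the starting time is varied instead of the final time.

Let $w_n(x)=(n-x)^2/(4x)$ for $0<x<n$. For every $\rho$,
$$w_n(x)+\theta x-\rho n=\frac{(vx-n)^2}{4x}.\tag{9}$$
Put $\bar W_n(s,t)=W_n(s,t)+\theta(t-s)-\rho n$ and $\psi_n(y)=y^2/(n+|y|)$.

**Lemma III.4.** *Let $L/3\le n\le L^2$ and $y=t-s-n/v$. W.o.p., for all $s<t$,*
$$\bar W_n(s,t)\ge c\psi_n(y)-n^{0.34},\qquad \bar W_n(s,t)\le Cy^2/n+n^{0.34}\ \text{ if }|y|\le cn.\tag{10}$$

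*Proof.* Fix a small $\varepsilon>0$ and write $x=t-s$. For $\varepsilon n\le x\le(1-\varepsilon)n$, Lemma III.3 and (7) give $|W_n-w_n(x)|\le n^{0.34}$. We obtain this first at integer times and then at all times by monotonicity. Now (9) gives both bounds.

For $x<\varepsilon n$, monotonicity gives $W_n\ge w_n(\varepsilon n)-n^{0.34}\ge(\rho+1)n$. For $x>(1-\varepsilon)n$, we have $\bar W_n\ge\theta x-\rho n\ge cx$. The lower bound follows in both ranges. ∎

## IV. Computing the Flow at the Sender

By Lemma III.2, the age depends on the fluctuations of $N_0$, which the feedback loop itself produces. Let $\rho$ correspond to the throughput $\theta$ of Theorem II.1, and set
$$\varphi(t)=N_0(t)-\theta t,\quad s^*=-L/v,\quad b=2\theta^{1/3}v^{-5/3}L^{2/3},\quad h=(\theta^2L/v)^{1/3}.\tag{11}$$
Note that $b/h^2=2/(\theta v)$.

**Theorem IV.1.** *Under the assumptions of Theorem II.1,*
$$h^{-1}\big(\varphi(s^*+bu)-\varphi(s^*)\big)\Longrightarrow\sigma B(u)\tag{12}$$
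*uniformly on compact sets, and*
$$\sup_{-L\le s\le0}\big\{|\varphi(s)-\varphi(s^*)|-L^{-1/3}|s-s^*|\big\}=O_{\mathbb P}(L^{1/3}).\tag{13}$$

These statements concern only the law of $N_0$, so we may attach the clocks to ranks. The proof needs two lemmas.

### A. Comparison with Equilibrium Flows

The first lemma adapts a comparison argument of Cator and Pimentel [12].

**Lemma IV.2.** *There are constants $C_1,\varepsilon_0$ with the following property. Let $L\le n\le L^2$ and $n^{-0.3}\le\varepsilon\le\varepsilon_0$. Let $D^\pm$ be the outputs (5) for inputs $S^{\rho\pm C_1\varepsilon}$ independent of the clocks. W.o.p., the following holds for every function $f$, every interval $J$, and every interval $I$ of polynomially bounded times on which*
$$F(t)=\max_{s\in J}\{f(s)-W_n(s,t)\}$$
*is finite, with maximizers $s(t)$.*

*(a) If $s(t)\le t-n/v+\varepsilon n$ on $I$, then $F(t,t']\le D^+(t,t']$ for $t<t'$ in $I$.*

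*(b) If $s(t)\ge t-n/v-\varepsilon n$ on $I$, then $F(t,t']\ge D^-(t,t']$ for $t<t'$ in $I$.*

*Proof.* Let $v^\pm=v\pm2C_1\varepsilon$. Apply (3) and (10) with parameters $\rho\pm C_1\varepsilon$. They show that the maximizers $s^\pm(t)$ for $D^\pm$ lie within $n^{0.68}$ of $t-n/v^\pm$. For large $C_1$, therefore,
$$s^+(t)\ge t-n/v+2\varepsilon n,\qquad s^-(t)\le t-n/v-2\varepsilon n.$$

By subdivision we may assume $t'-t\le\varepsilon n$. In case (a), put $s=s(t')$ and $s'=s^+(t)$. Then $s\le s'$, and (6) gives
$$F(t,t']\le W_n(s,t)-W_n(s,t')\le W_n(s',t)-W_n(s',t')\le D^+(t,t'].$$
In case (b), use $s=s^-(t')$ and $s'=s(t)$ in the same way. ∎

The function $f$ may depend on the clocks. This lets us apply the lemma inside the loop.

### B. Unrolling the Feedback Loop

For any $\rho$, with $\varphi$ centred by the corresponding $\theta$, equation (5) and the definition of $Q$ give
$$\varphi(t)=\max_s\{\varphi(s)-\bar W_L(s,t-d)\}+q-Q(t),\qquad q=K-\rho L-\theta d.\tag{14}$$
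Let $s(t)$ be a maximizer. It does not depend on $\rho$. Since $Q\ge0$,
$$N_0(s(t),t]+W_L(s(t),t-d)\le K.\tag{15}$$

The nominal duration of one round of the loop is $p=L/v+d$. The least cost of $r$ rounds is
$$V_r(s,t)=\min_{s=u_0<\dots<u_r=t}\ \sum_{i=1}^r\bar W_L(u_{i-1},u_i-d).$$
All rounds use the same clocks. The next lemma, proved in Appendix A, replaces them by independent ones.

**Lemma IV.3.** *Fix a time $t_0$ and an integer $r\in[L^{0.3},3L^{0.3}]$. Put $n=rL$ and $y=t-s-rp$. One can couple the clocks with those of a tandem of $n$ independent links so that, w.o.p.,*
$$V_r(s,t)=\bar W_n(s,t-rd)\quad\text{for }|t-t_0|\le L/(20v),\ |y|\le L^{0.99}.$$
*Moreover, w.o.p. $V_r$ satisfies the lower bound in (10) for all $y$, and the upper bound for $|y|\le L^{0.99}$.*

### C. Proof of Theorem IV.1

The centred versions of $P$ and $S^\rho$ obey the functional central limit theorem, with variance rates $\lambda\chi^2$ and $\theta v$. Their maximal increments over an interval of length $T\ge1$ have second moment at most $CT$. Chebyshev's inequality at the scales $T=2^iL^{2/3}$ then shows that they satisfy (13), even with $L^{-1/3}$ replaced by $L^{-1/3}/2$. We reduce $N_0$ to these processes. All estimates below hold w.o.p.

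**The case $\lambda<\lambda_c$.** Here $\theta=\lambda$ and $q\ge cL$. Take $s=t-p$ in (14). Since $N_0(s,t]\le P(s,t]$, (3) and (10) give
$$Q(t)\ge q-\varphi(t-p,t]-L^{0.34}\ge cL-o(L).$$
No epoch is lost, so $N_0$ has the increments of $P$ on $[-L,0]$. This proves (12) and (13), with $\sigma^2=\lambda\chi^2b/h^2=2\chi^2/v$.

**The case $\lambda>\lambda_c$.** We alternately improve bounds on $Q$ and on the *oscillation* of $\varphi$, by which we mean $|\varphi(t)-\varphi(t')|$ for $|t-t'|\le L$. For $\lambda=\infty$ we have $Q=0$, and Steps 1 and 3 are unnecessary.

*Step 1: $Q=o(L)$.* In this step only, choose $\rho$ with $\rho(1+\rho)=\lambda$, so that $q\le-cL$. Let $C_0=2\kappa/\lambda$.

Suppose that $Q>0$ throughout $[t-C_0L,t]$. Then $N_0$ has the increments of $P$ there and grows by more than $K$. By (15), $s(t)$ lies in this interval, and so $\varphi(s(t))-\varphi(t)=o(L)$. Now (14) and (10) give $Q(t)\le q+o(L)<0$, which is impossible.

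Hence $Q$ vanishes somewhere in the interval. Looking back to its last zero,
$$Q(t)\le\sup_{t-C_0L\le s\le t}\{N_L(s-d,t-d]-P(s,t]\}.\tag{16}$$

For $t-p\le s\le t$, we have $\varphi(t-p,s]\le o(L)$ by (3). Comparing with the choice $s=t-p$ in (14) and using (10), we get $s(t)\le t-p+o(L)$. Lemma IV.2(a) therefore applies to $F=N_L$ for every small fixed $\varepsilon$. The mean rate of $D^+$ is at most $\lambda+C\varepsilon$, so (3) and (16) give $Q\le C\varepsilon L$.

*Step 2: the oscillation is $o(L)$.* From now on $\rho=\rho_K$, so that $q=0$. By (14), (10) and Step 1,
$$\begin{aligned}\varphi(t)&\ge\varphi(t-p-y)-Cy^2/L-o(L)\qquad(|y|\le cL),\\ \varphi(t)&\le\varphi(s(t))-c\psi_L(t-s(t)-p)+L^{0.34}.\end{aligned}\tag{17}$$
The first inequality with $y=0$ shows that $N_0$ grows by more than $K$ in time $CL$. Also, $W_L>K$ on intervals shorter than $cL$, as in the proof of Lemma III.4. Thus (15) gives $cL\le t-s(t)\le CL$.

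Fix a large integer $k$, and let $t_*$ be the $k$-th iterate of $s(\cdot)$ from $t$. Then $\varphi(t)\le\varphi(t_*)+o(L)$.

For $|t'-t|\le L$, cut $[t_*,t']$ into $k'=\lfloor(t'-t_*)/p\rfloor\asymp k$ equal parts. Each has length $p+y$ with $0\le y\le p/k'$. Summing the first inequality in (17) over these parts gives $\varphi(t')\ge\varphi(t_*)-CL/k-o(L)$.

Since $k$ is arbitrary and $t,t'$ can be exchanged, the oscillation is $o(L)$. The second inequality in (17) now yields $t-s(t)=p+o(L)$.

*Step 3: $Q\le L^{0.002}$.* Fix $\varepsilon$ so small that the mean rate of $D^+$ is at most $\lambda-c$. By Step 2, Lemma IV.2(a) applies to $N_L$. Then (3) and (16) give
$$Q(t)\le\sup_{x\ge0}\{-cx+2x^{0.51}+2L^{0.001}\}\le L^{0.002}.$$

*Step 4: the oscillation is at most $CL^{0.6}$.* Let $s^r$ denote the $r$-th iterate of $s(\cdot)$. For $r\le3L^{0.3}$ and $s$ of polynomial size, iterating (14) gives
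$$\varphi(s)-V_r(s,t)-L^{0.31}\le\varphi(t)\le\varphi(s^r(t))-V_r(s^r(t),t).\tag{18}$$
Take $r=\lceil L^{0.3}\rceil$, $k=r\lceil L^{0.1}\rceil$ and $t_*=s^k(t)$. By (18) and the lower bound in Lemma IV.3,
$$\varphi(t)\le\varphi(t_*)+CL^{0.1}(rL)^{0.34}\le\varphi(t_*)+L^{0.6}.$$

For $|t'-t|\le L$, write $\lfloor(t'-t_*)/p\rfloor$ as a sum of integers $r_i\in[r,2r]$. The number of terms is of order $L^{0.1}$. Share the remaining time, which is at most $p$, equally among them. This cuts $[t_*,t']$ into parts of lengths $r_ip+y$ with $0\le y\le CL^{0.9}$.

On each part, the upper bound in Lemma IV.3 gives $V_{r_i}\le CL^{0.5}$. Summing (18) over the parts gives $\varphi(t')\ge\varphi(t_*)-CL^{0.6}$, which proves the claim.

*Step 5: comparison with equilibrium.* Apply Lemma IV.3 with $t_0=s^*$, $r=\lceil L^{0.3}\rceil$ and $n=rL$. Let
$$I=\{t:|t-s^*|\le L/(20v)\},\qquad J=[s^*-2rp,\ s^*-rp/2].$$
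For $t\in I$ we have $s^r(t)\in J$, by Step 2. Hence (18) gives
$$\varphi(t)=\max_{s\in J}\{\varphi(s)-V_r(s,t)\}+O(L^{0.31}).$$

Compare a maximizer $s=t-rp-y$ with the choice $y=0$. Step 4 and Lemma IV.3 give
$$cy^2/n\le CL^{0.6}(1+|y|/L)+2n^{0.34},$$
so $|y|\le CL^{0.95}$. The same argument applies with $\bar W_n(s,t-rd)$ in place of $V_r(s,t)$. The two maxima therefore coincide, and
$$N_0(t)=rK+\max_{s\in J}\{N_0(s)-W_n(s,t-rd)\}+O(L^{0.31}).$$

Both parts of Lemma IV.2 now apply, with $\varepsilon=CL^{-0.35}\ge n^{-0.3}$. For $t<t'$ in $I$ we obtain
$$D^-(t,t']-CL^{0.31}\le N_0(t,t']\le D^+(t,t']+CL^{0.31},\qquad D^-(t,t']\le D^+(t,t'].\tag{19}$$
Here $D^\pm$ have been shifted in time by $rd$. By Lemma III.1 they are compound Poisson processes with parameters $\rho+O(L^{-0.35})$.

For fixed $M$, the increment of $D^+-D^-$ over $[s^*-Mb,s^*+Mb]$ has mean $O(L^{2/3-0.35})=o(h)$. By (19) this difference is w.o.p. nondecreasing, so Markov's inequality shows that all its increments there are $o_{\mathbb P}(h)$. Thus $N_0$ has the same scaling limit as $D^+$. This is (12), with $\sigma^2=\theta vb/h^2=2$.

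On $I$, the bound (13) follows from (19), because the drifts of $D^\pm$ differ from $\theta$ by $o(L^{-1/3})$. Outside $I$ it follows from Step 4, because $L^{-1/3}|s-s^*|\ge cL^{2/3}$ there. ∎

## V. Computing the Age Distribution

We now attach the clocks to numbers and analyse (4). Let $k^*=w_L(L/v)=\rho^2L/v$, so that $k^*+\theta L/v=\rho L$.

### A. Timestamps Near $s^*$

The next lemma is a slow decorrelation argument in the manner of [13], [14]. It also separates the randomness of the links from that of the sender.

**Lemma V.1.** *Fix $M$ and let $\Pi$ be a Poisson process as in Sect. III-B. There are processes $\mathcal A_L\Rightarrow\mathcal A(u)-u^2$ on $[-M,M]$, determined by $\Pi$ after time $s^*+Mb$, such that for every $M'$*
$$Y(m,s^*+bu)=m-\theta bu-k^*+h\mathcal A_L(u)+o_{\mathbb P}(h)$$
*uniformly in $|u|\le M$ and $|m-\theta bu|\le M'h$.*

*Proof.* We suppress the rounding of sequence numbers. Let $z=(\theta bu+i,\ s^*+bu)$ and $z'=(-k^*+i',0)$, with $|i|,|i'|\le L^{0.4}$. With $e=L^{0.7}(-\rho^2,1)$, define
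$$z_\pm=(0,\ s^*+vbu/\rho)\pm e,\qquad z'_\pm=(-k^*,0)\pm e,$$
$$\mathcal A_L(u)=h^{-1}\bar G(z_+;z'_-),\qquad\mathcal A'_L(u)=h^{-1}\bar G(z_-;z'_+).$$
The process $\mathcal A_L$ uses only points after $s^*+Mb$. Since $h_{k^*}=h$ and $2\rho^{-2}\sqrt{k^*h}=vb/\rho$, both processes converge to $\mathcal A(u)-u^2$ by (8).

Consider the four legs $z_-\to z$, $z\to z_+$, $z'_-\to z'$ and $z'\to z'_+$. Each spans $k$ numbers and time $x$, where $k\asymp x\asymp L^{0.7}$ and $|k-\rho^2x|\le2L^{0.4}$. By (7), on each leg and uniformly w.o.p.,
$$\bar G=-(\sqrt k-\rho\sqrt x)^2+O(x^{0.335})=O(L^{1/4}).$$
Concatenating chains gives
$$\mathcal A_L(u)-o(1)\le h^{-1}\bar G(z;z')\le\mathcal A'_L(u)+o(1).$$

Any joint subsequential limit of $(\mathcal A_L,\mathcal A'_L)$ is an ordered pair of continuous processes with the same law. The two must be equal. Hence $\bar G(z;z')=h\mathcal A_L(u)+o_{\mathbb P}(h)$ uniformly.

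Finally, $G(z;z')\ge L$ holds exactly when $\bar G(z;z')\ge i'-i$. Solving for $i'$ proves the lemma. ∎

### B. Timestamps Far from $s^*$

The following bound is proved in Appendix B.

**Lemma V.2.** *Let $x/L$ lie in a compact subset of $(0,1)$. Define $\rho_x$ by $(1+2\rho_x)x=L$, and let $\theta_x=\rho_x(1+\rho_x)$. For $z\ge0$,*
$$\mathbb P\Big(\max_{0\le y\le b}Y(\lfloor\theta_xy\rfloor,-x+y)>-w_L(x)+zL^{1/3}\Big)\le Ce^{-cz}.$$

### C. Proof of Theorem II.1

Put $m^*=N_0(s^*)-k^*=\varphi(s^*)-\rho L$. For $s=s^*+bu<0$, define
$$\Xi_L(u)=h^{-1}\big(Y(N_0(s),s)-m^*\big).$$
By Lemma III.2, $-(X-L/v)/b$ maximizes $\Xi_L$.

*Convergence on compact sets.* Fix $M$, and number the messages so that $N_0(s^*-Mb)=\lfloor-\theta Mb\rfloor$. After time $s^*-Mb$, the process $\Pi$ is then Poisson. By (12), $N_0(s^*+bu)-\theta bu=O_{\mathbb P}(h)$ uniformly for $|u|\le M$. Lemma V.1 gives
$$\Xi_L(u)=h^{-1}\big(\varphi(s^*+bu)-\varphi(s^*)\big)+\mathcal A_L(u)+o_{\mathbb P}(1).$$
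The first term is known at time $s^*+Mb$, while the second depends only on later points. They are therefore independent despite the feedback. Hence $\Xi_L\Rightarrow\mathcal A(u)-u^2+\sigma B(u)$ uniformly on $[-M,M]$.

*Localization.* We work on the event that the supremum in (13) is at most $ML^{1/3}$. Its probability is close to 1 when $M$ is large. Fix a small $\varepsilon>0$.

For $s\le-(1-\varepsilon)L$, the inequality $\theta>\rho$ gives
$$Y(N_0(s),s)\le N_0(-(1-\varepsilon)L)\le m^*-cL.$$
For $s\ge-\varepsilon L$, monotonicity gives $Y(N_0(s),s)\le Y(N_0(-\varepsilon L)+L,-\varepsilon L)$. By (7) this is w.o.p. at most
$$N_0(-\varepsilon L)+L-w_L(\varepsilon L)+o(L)\le m^*-L.$$

Cover the remaining times with $|u|>M$ by blocks $[s_i,s_i+b]$, where $s_i=s^*+ib=-x_i$ and $|i|\ge M$. We have $|\theta_{x_i}-\theta|\le C|i|L^{-1/3}$. Hence, on our event,
$$N_0(s_i+y)\le N_0(s_i)+\lceil C|i|L^{1/3}\rceil+\lfloor\theta_{x_i}y\rfloor\qquad(0\le y\le b).$$
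The right side is known at time $s_i$, so Lemma V.2 applies to it after a shift of the numbers. Moreover, by (9),
$$N_0(s_i)-w_L(x_i)=\varphi(s_i)-\rho L-\frac{(vib)^2}{4x_i}\le m^*+(C|i|-ci^2)L^{1/3}.$$

Take $z$ in Lemma V.2 to be a small multiple of $i^2$, and sum over $i$. For large $M$, we obtain $\sup_{|u|>M}\Xi_L(u)\le-cM^2$ outside a further event of probability at most $Ce^{-cM^2}+o(1)$. Since $\Xi_L(0)$ is tight, the maximizers of $\Xi_L$ are tight.

*The limit.* The limit process is continuous and tends to $-\infty$ as $|u|\to\infty$. Its maximizer is almost surely unique. For $\sigma=0$ this is proved in [18]. For $\sigma>0$, condition on $\mathcal A$ and use the fact that a continuous Gaussian process with nondegenerate increments almost surely has at most one maximizer [19, Lemma 2.6].

It follows that $-(X-L/v)/b\Rightarrow U_\sigma$. Both $\mathcal A$ and $B$ are invariant in law under $u\mapsto-u$, so $U_\sigma$ is symmetric. This proves (2). ∎

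## VI. Evaluation

This section draws consequences from Theorem II.1. We have not run simulations, and the theorem does not give a rate of convergence.

**Age per hop.** The age per hop is asymptotically $1/\sqrt{\mu^2+4\mu\theta}$, which is less than the mean link delay $1/\mu$. For $d=0$ and $\lambda>\lambda_c$, the centring in (2) becomes $L^2/(\mu(L+2K))$.

This gain comes from the relay rule. If relays forwarded only the informative message, each update would need a sum of $L$ independent exponential times. For $\lambda<\infty$, only $O(L)$ updates are generated in time $L/\mu$. A Chernoff bound would then give $X\ge(1-o(1))L/\mu$ with high probability.

**Crossing $\lambda_c$.** The centring and the scale in (2) are continuous in $\lambda$, but $\sigma^2$ changes from $2\chi^2/v$ to $2$. For example, take $\mu=1$, $d=0$ and $K=2L$, so that $\lambda_c=6$. Near and above this rate,
$$X\approx L/5+0.249\,L^{2/3}U_\sigma.$$
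The value of $\sigma^2$ jumps from $0.4$ to $2$ for a Poisson source, and from $0$ to $2$ for a periodic source.

The law of $U_0$ has an explicit density, with standard deviation about $0.49$ [20]. The physics literature identifies the density of $U_{\sqrt2}$ with the stationary Kardar–Parisi–Zhang (KPZ) scaling function, whose standard deviation is about $0.71$ [21]. With these values, driving a periodic sensor just past $\lambda_c$ widens the limit distribution by about 45%. Raising the rate further does not reduce the centring.

## VII. Related Work

The closest work is [1], from which we take the link model, the window on informative messages and the batch service interpretation. Its result is exact for one link, while ours is asymptotic in the number of links. Kam et al. [3] study the mean age under reordering in a single stage. Multi-hop analyses include preemptive memoryless networks [4], [5] and overtake-free networks of quasi-reversible queues [6]. These works do not combine overtaking on every link with an end-to-end window. Last-passage percolation also appears in the study of information velocity over erasure links [25].

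The open tandem is a lattice version of Hammersley's process [22] and of Seppäläinen's stick process [23]. Variational formulas such as (4) and (5) come from that literature. Martin [24] develops Burke theorems and percolation formulas for related batch queues.

Limits involving an Airy process plus a Brownian motion are known for exclusion processes with a prescribed initial profile [14], [15]. In our problem the profile $N_0$ is not prescribed. It is produced by the same links in earlier rounds and is then filtered by the source. Theorem IV.1 identifies its fluctuations and is the main new step. Reading the rounds of a delayed feedback loop as layers of a growing interface was proposed for a different model in [26].

## VIII. Conclusion

We derived the limit distribution of the stationary age on a long window-controlled path of identical exponential links with copying relays. The age fluctuates on the scale $L^{2/3}$. Below the window-limited rate, the limit law depends on the variability of the source. Above that rate, the feedback loop imposes equilibrium fluctuations on the sender, and the limit law is the same for all the sources considered.

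The critical rate $\lambda=\lambda_c$, unequal or non-exponential links, and an exact formula for finite $L$ remain open.

## IX. Appendix

### A. Proof of Lemma IV.3

Split each round into two pieces: the first $\lfloor L/2\rfloor$ links and the remaining links. A *route* from $s$ to $t$ allocates consecutive time intervals to these $2r$ pieces, with a gap $d$ after each round. Its cost is the sum of the centred costs $\bar W$ of its pieces. Then $V_r(s,t)$ is the least cost of a route.

Let piece $l$ have $n_l$ links and duration $n_l/v+y_l$, so that $\sum_ly_l=y$. By (10) and the Cauchy–Schwarz inequality, every route costs at least
$$c\sum_l\psi_{n_l}(y_l)-2rL^{0.34}\ \ge\ c\,\psi_n\Big(\sum_l|y_l|\Big)-CL^{0.64}.\tag{20}$$
If $|y|>L^{0.99}$, then $\psi_n(y)\ge cL^{0.68}$, and (20) gives $V_r\ge c\psi_n(y)$.

Now let $|y|\le L^{0.99}$. By (10), the route with all $y_l$ equal costs at most $CL^{0.68}$. By (20), an optimal route therefore has $\sum_l|y_l|\le CL^{0.99}$.

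Take the interval that piece $l$ occupies when $t=t_0$ and all the $y_l$ vanish, and enlarge it by $L/(10v)$ on each side. Call the result $I_l$. For $|t-t_0|\le L/(20v)$, each piece of an optimal route lies in its $I_l$. These intervals are deterministic and shorter than $p$. Those belonging to the same links in different rounds are therefore disjoint.

Give each round its own set of $L$ links. For the links of piece $l$, use the original clocks on $I_l$ and new independent clocks elsewhere. By disjointness, the resulting $n$ links have independent clocks. Shift the clocks of round $i$ back in time by $(i-1)d$. The least route cost in this new system is then $\bar W_n(s,t-rd)$.

The pieces of the new system also satisfy (10), so its optimal routes lie in the same intervals $I_l$. On such routes the two systems have equal costs. Hence their minima agree.

Finally, apply (10) to $\bar W_n$ and take a union bound over a grid of values of $t_0$. This gives the stated bounds on $V_r$ for $|y|\le L^{0.99}$. ∎

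### B. Proof of Lemma V.2

We use a generating function identity of the type found by Rains [16] and developed in [17].

Let $\rho_2=\rho_x$ and $\rho_1=\rho_x+L^{-1/3}$, and put $a_i=\rho_i/(1+\rho_i)$. Feed an open tandem, driven by $\Pi$, with an independent input $S$. Let $S$ behave as $S^{\rho_1}$ before time $-x$ and as $S^{\rho_2}$ afterwards, with $S(-x)=0$.

Up to time $0$, the likelihood ratio of this input with respect to $S^{\rho_1}$ is $(a_2/a_1)^{S(0)}e^{(\rho_1-\rho_2)x}$. Let $\gamma=\log(a_1/a_2)$, which is of order $L^{-1/3}$. Since $N_L(0)=S(0)-\sum_jZ_j(0)$, Lemma III.1 gives
$$\mathbb Ee^{\gamma N_L(0)}=e^{(\rho_1-\rho_2)x}\,\mathbb E_{\rho_1}\big[(a_2/a_1)^{\sum_jZ_j(0)}\big]=e^{(\rho_1-\rho_2)x}\Big(\frac{1+\rho_2}{1+\rho_1}\Big)^L.$$
Using $\gamma=\int_{\rho_2}^{\rho_1}d\varrho/(\varrho(1+\varrho))$ and (9), we obtain
$$\log\mathbb Ee^{\gamma(N_L(0)+w_L(x))}=\int_{\rho_2}^{\rho_1}\frac{((1+2\varrho)x-L)^2}{4x\varrho(1+\varrho)}\,d\varrho\le C.$$
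Thus $\mathbb P(N_L(0)>-w_L(x)+zL^{1/3})\le Ce^{-cz}$.

Let $m_0=\lceil CL^{1/3}\rceil$ with $C$ large. By Kolmogorov's inequality, the event that $S(-x+y)\ge\theta_xy-m_0$ for all $y\in[0,b]$ has probability at least $1/2$. This event is independent of $\Pi$. On it, (4) gives
$$N_L(0)\ge\max_{0\le y\le b}Y(\lfloor\theta_xy\rfloor-m_0,-x+y).$$
The right side has the law of the maximum in the lemma, minus $m_0$. The claim follows after adjusting the constants. ∎
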